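\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{remark}{Remark}[theorem]
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\pd}[2]{\frac{\partial #1}{\partial #2}}
\newcommand{\tran}{^{\mathsf T}}
\newcommand{\one}{\mathbf 1}

\title{Bounding gradients of piecewise-linear RNNs\\ by an invariant ball}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learning long-range dependencies with a recurrent neural network (RNN) requires control of its derivatives over many time steps. For piecewise-linear RNNs, \citet{Schmidt2021} gave two theorems of this kind. Parameter derivatives stay bounded along orbits that approach a contracting cycle, and a block of memory units keeps the Jacobians between distant states bounded away from both zero and infinity. The original proofs expand the derivatives into sums of matrix products and estimate their limits. Here we obtain both results by a short induction: a ball that is large enough at the end of the transient is never left. The same induction covers the later extension to all linearly stable cycles. The second theorem also claims a positive lower bound for individual Jacobian entries. We show that this clause is false as printed, determine exactly when it holds, and prove it for almost all weights when the memory unit concerned is active.
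\end{abstract}

\section{Introduction}

An RNN is a dynamical system, and the derivatives used to train it are governed by products of Jacobians along its orbits. Such products tend to grow or decay exponentially, which makes slow processes hard to learn \citep{Bengio1994}. \citet{Schmidt2021} proposed a remedy for piecewise-linear RNNs (PLRNNs), in which some units are regularized toward perfect integrators while the others remain free. Their main guarantee, Theorem~2, bounds the Jacobian between any two states from above and below, provided the free units settle on a contracting cycle. It builds on their Theorem~1, which bounds derivatives with respect to the parameters.

Here we derive the upper bounds in both theorems from one inequality. If $\norm{J}\le q<1$, $\norm{b}\le c$ and $r\ge c/(1-q)$, then
\begin{equation}\label{eq:ball}
\norm{x}\le r\quad\Longrightarrow\quad\norm{Jx+b}\le qr+c\le r .
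\end{equation}
After a finite transient, the derivatives we need are updated by maps of this form. Only finitely many derivatives arise during the transient, so we choose $r$ large enough to contain them too. For the main theorem we apply eq.~\ref{eq:ball} to the rows of the Jacobian that belong to the free units. The other rows are constant and supply the lower bound. The argument is the same for fixed points and cycles, and it is uniform in the starting time.

One clause of the original Theorem~2 cannot be proved, because it is false. It asserts that every derivative of a free unit with respect to a memory unit stays away from zero. We give counterexamples and replace the clause by an exact formula for the best asymptotic lower bound, which proves it in every case where it is true. All other assertions of the two theorems are proved in full. We spell out two hypotheses in the sense in which the original proofs use them, and show that the theorems fail under the looser readings.

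\section{Related work}

\textit{Gradient bounds for RNNs.}
For Theorem~1, \citet{Schmidt2021} unroll the chain rule, study the limits of the Jacobians along $k$ subsequences of the orbit, and sum a geometric series. For Theorem~2 they multiply out block triangular matrices, estimate a second series, and compute the largest singular value of a limiting matrix. None of these steps is needed below. The closest later work is \citet{Mikhaeil2022}, who treat further architectures and require only that the Jacobian product around the cycle have spectral radius below one. They use Lyapunov exponents and series estimates, and handle the cycle and its basin separately. Corollary~\ref{cor} gives the PLRNN bounds under this weaker hypothesis. \citet{Miller2019} and \citet{Ribeiro2020} bound sensitivities by iterating one-step Lipschitz estimates. Their bounds are uniform in time when the whole network is contractive, which excludes perfect memory units.

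\textit{Contracting recursions.}
Our tools are standard. Forward propagation of RNN derivatives is due to \citet{Williams1989}, among others, and eq.~\ref{eq:ball} is the invariant-set argument familiar from control theory \citep{Blanchini1999,Jiang2001}. Derivatives of contracting fixed-point iterations were studied by \citet{Gilbert1992}. \citet{Bolte2022} treat the nonsmooth case through a fixed-point theorem for compact sets of matrices. They also show that derivatives can diverge at a nonsmooth fixed point, as in sect.~\ref{sec:kink}. For products of block triangular matrices with an identity block and a contracting block, see \citet{Daubechies1992} and \citet{Holtz2000}. Holtz subtracts the fixed point of an affine recursion, and our analysis of individual entries uses the periodic version of this device. What we add is the direct reduction of both PLRNN theorems to eq.~\ref{eq:ball}, and the correction of the entrywise clause.

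\section{Model formulation and theoretical analysis}

\subsection{Basic model formulation}

As in the original theorems, we consider a PLRNN without inputs or noise,
\begin{equation}\label{eq:model}
z_{t+1}=F(z_t)=Az_t+W\phi(z_t)+h,\qquad z_t\in\mathbb R^M,
\end{equation}
with a fixed initial state $z_1$. Here $A$ is diagonal, $W$ has zero diagonal, and $\phi(z)_i=\max(0,z_i)$. Let $D(z)$ be the diagonal matrix whose $i$th entry is $1$ if $z_i>0$ and $0$ otherwise, and put $J(z)=A+WD(z)$.

Following \citet{Schmidt2021}, derivatives along an orbit are computed by the chain rule with $\phi'(0)=0$. Thus $\partial z_T/\partial z_t=J(z_{T-1})\cdots J(z_t)$. They are ordinary derivatives whenever no state has a zero coordinate. We write $\norm{\cdot}$ for the Euclidean norm and its operator norm, and $e_i$ for the standard basis vectors.

\subsection{Regularized networks}

Split the state as $z=(m,y)$, with $M_{\rm reg}$ memory units $m$ and $M-M_{\rm reg}$ computational units $y$, where $0<M_{\rm reg}<M$. When the regularization is exact, the first $M_{\rm reg}$ rows of $A+W$ are rows of the identity, and eq.~\ref{eq:model} becomes
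\begin{equation}\label{eq:reg}
m_{t+1}=m_t+h_{\rm m},\qquad
y_{t+1}=A_{\rm c}y_t+W_{\rm c}\phi(y_t)+S\phi(m_t)+h_{\rm c}.
\end{equation}
We write $J_{\rm c}(y)=A_{\rm c}+W_{\rm c}D(y)$. Exact regularization also sets $h_{\rm m}=0$, but we allow any $h_{\rm m}$.

Each coordinate $m_{j,t}$ is monotone in $t$, so the $j$th diagonal entry of $D(m_t)$ is eventually a constant $d_j\in\{0,1\}$. We call unit $j$ \emph{active} if $d_j=1$. For $h_{\rm m}=0$ this means that it stores a positive value.

\subsection{Theoretical analysis}

We say that a sequence $(u_t)$ \emph{approaches a contracting $k$-cycle} for the weights $(A,W)$ if there is a $k$-periodic sequence $(p_t)$, $k\ge1$, such that $u_t-p_t\to0$ and the map $u\mapsto Au+W\phi(u)$ has a Jacobian of norm less than $1$ at every $p_t$. An orbit as in the original Theorem~1 has this property.\footnote{If the distance from $z_t$ to a cycle of $F$ tends to zero, then by continuity the cycle point nearest to $z_{t+1}$ is eventually the image of the one nearest to $z_t$. This fixes the phase of $(p_t)$.} The word ``Jacobian'' includes differentiability at $p_t$, which cannot be dropped (sect.~\ref{sec:kink}). As in the original statements, constants may depend on the network and the orbit.

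\begin{theorem}[\citealp{Schmidt2021}, Theorem~1]\label{thm1}
If an orbit of eq.~\ref{eq:model} approaches a contracting $k$-cycle for $(A,W)$, then the tensors $\partial z_T/\partial W$, $\partial z_T/\partial A$ and $\partial z_T/\partial h$ are bounded in $2$-norm, uniformly in $T$.
\end{theorem}
\noindent\textit{Proof.} Given in Appendix~\ref{app:1}.\hfill$\square$

\medskip
The original Theorem~2 imposes the same hypothesis on the computational subsystem, taken in isolation. For $h_{\rm m}=0$ the memory is constant, and $(y_t)$ is indeed an orbit of a PLRNN in its own right, with weights $(A_{\rm c},W_{\rm c})$ and bias $h_{\rm c}+S\phi(m_1)$. The hypothesis concerns this orbit, along which the original proof evaluates its Jacobians. If isolation meant discarding the input $S\phi(m_1)$, even the upper bound would fail (sect.~\ref{sec:isolation}).

\begin{theorem}[\citealp{Schmidt2021}, Theorem~2, with the entrywise lower bound corrected]\label{thm2}
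Let $z_t=(m_t,y_t)$ be an orbit of eq.~\ref{eq:reg} such that $(y_t)$ approaches a contracting $k$-cycle $(p_t)$ for $(A_{\rm c},W_{\rm c})$.
\begin{enumerate}
\item[(i)] There is $\rho_{\rm up}<\infty$ such that
\[
1\le\norm{\pd{z_T}{z_t}}\le\rho_{\rm up}\qquad\text{for all }T>t\ge1 .
\]
In particular, $|\partial y_{i,T}/\partial m_{j,t}|\le\rho_{\rm up}$ for all $i,j$.
\item[(ii)] For each memory unit $j$, the recursion
\begin{equation}\label{eq:periodic}
v_{s+1}=J_{\rm c}(p_s)v_s+d_jSe_j
\end{equation}
has exactly one $k$-periodic solution, and for each computational unit $i$,
\[
\lambda_{ij}:=\liminf_{T-t\to\infty}\left|\pd{y_{i,T}}{m_{j,t}}\right|=\min_{1\le s\le k}|v_{i,s}| .
\]
\item[(iii)] If $j$ is inactive, then $\lambda_{ij}=0$. If $j$ is active, then $\lambda_{ij}>0$ for all $i$, provided $(A_{\rm c},W_{\rm c},S)$ lies outside a Lebesgue null set that depends only on $M$ and $M_{\rm reg}$.
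\end{enumerate}
\end{theorem}
\noindent\textit{Proof.} Given in Appendix~\ref{app:2}.\hfill$\square$

\medskip
Part (i) contains everything in the original statement except the claim that all $\lambda_{ij}$ are positive, for which the original proof gives no estimate. Parts (ii) and (iii) serve only to settle that claim.

\section{Examples}

Let $P=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ and $\one=(1,1)\tran$. The first two examples have two computational units and one memory unit, with $h_{\rm m}=0$ and $y_1=\one$.

\subsection{Individual derivatives can vanish}

The entrywise claim plainly fails for $S=0$, but it also fails when $S$ has no zero entry. Take
\[
A_{\rm c}=0,\qquad W_{\rm c}=\tfrac12P,\qquad S=(-\tfrac12,1)\tran,\qquad h_{\rm c}=\one .
\]
For $m_1=\pm1$ the orbit $(y_t)$ stays in the positive quadrant, where $J_{\rm c}=\frac12P$. It converges to $(2,3)\tran$ if $m_1=1$, and to $(2,2)\tran$ if $m_1=-1$ or the memory input is discarded. So the hypothesis holds under either reading of isolation.

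For $m_1=-1$ we have $\partial y_T/\partial m_t=0$ for all $T>t$, and this persists under perturbations of $A_{\rm c}$, $W_{\rm c}$ and $S$. For $m_1=1$ the memory unit is active, but eq.~\ref{eq:periodic} has the constant solution $(0,1)\tran$, so $\partial y_{1,T}/\partial m_t\to0$. Both restrictions in Theorem~\ref{thm2}(iii) are therefore needed.

\subsection{Isolation must retain the memory input}\label{sec:isolation}

Take $A_{\rm c}=\frac34I$, $W_{\rm c}=-\frac12P$, $S=\frac74\one$, $h_{\rm c}=-\one$ and $m_1=1$. With the memory input discarded, $y_2=-\frac34\one$ and the orbit converges to $-4\cdot\one$, where the Jacobian is $\frac34I$. In the full network, however, $y_t=\one$ for all $t$. The matrix $J_{\rm c}(\one)=\frac34I-\frac12P$ has eigenvalue $\frac54$ with eigenvector $(1,-1)\tran$, so $\norm{\partial z_T/\partial z_t}\ge(5/4)^{T-t}$.

\subsection{The Jacobian must exist on the cycle}\label{sec:kink}

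In eq.~\ref{eq:model} take $A=\frac34I$, $W=-\frac12P$ and $h=0$. Since $\phi(F(z))\le\frac34\phi(z)$ in each coordinate, every step multiplies $\norm z+4\norm{\phi(z)}$ by at most $\frac78$. The origin is thus globally exponentially stable, and $\norm{J(0)}=\frac34$, although $F$ is not differentiable there. Along the orbit $z_t=4^{1-t}\one$, the derivative $x_t$ with respect to $h$ in the direction $(1,-1)\tran$ satisfies $x_1=0$ and $x_{t+1}=\frac54x_t+(1,-1)\tran$. Hence it diverges.

\section{Conclusions}

The upper bounds of \citet{Schmidt2021} hold because the relevant derivatives are trapped in a ball once the transient is over. The lower bound on the Jacobian norm comes from the memory rows alone. Whether a particular computational unit remains sensitive to a stored value is a separate question, decided by the finite linear system in eq.~\ref{eq:periodic}. For almost all weights, it does so exactly when the memory unit is active.

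\section{Appendix}

\subsection{Jacobians near a cycle}

If $u\mapsto Au+W\phi(u)$ is differentiable at $p$, then $J$ is constant near $p$. Indeed, nonzero coordinates of $p$ keep their signs nearby. At a zero coordinate the two one-sided partial derivatives differ by the corresponding column of $W$, so that column vanishes. Hence, if $(u_t)$ approaches a contracting cycle $(p_t)$, there are $N\ge1$ and $q\in(0,1)$ with
\begin{equation}\label{eq:tail}
J(u_T)=J(p_T)\quad\text{and}\quad\norm{J(u_T)}\le q\qquad\text{for all }T\ge N .
\end{equation}

\subsection{Proof of Theorem~\ref{thm1}}\label{app:1}

Take $N$ and $q$ from eq.~\ref{eq:tail}. The orbit is bounded, so $c=\max\{1,\sup_t\norm{z_t}\}$ is finite. For a parameter $\theta=W_{il}$, $A_{ii}$ or $h_i$, the chain rule gives
\begin{equation}\label{eq:param}
\pd{z_{T+1}}{\theta}=J(z_T)\pd{z_T}{\theta}+b_T,
\end{equation}
where $b_T=\phi(z_{l,T})e_i$, $z_{i,T}e_i$ or $e_i$, respectively. In each case $\norm{b_T}\le c$.

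Choose $r\ge c/(1-q)$ that also bounds the finitely many numbers $\norm{\partial z_T/\partial\theta}$ with $T\le N$. By eq.~\ref{eq:ball} and induction, $\norm{\partial z_T/\partial\theta}\le r$ for all $T$ and $\theta$. Each tensor consists of at most $M^2$ such vectors, so its Frobenius norm, and hence its operator norm, is at most $Mr$.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm2}}\label{app:2}

\textit{Part (i).} Take $N$ and $q$ from eq.~\ref{eq:tail}, applied to $(y_t)$ and $J_{\rm c}$. By eq.~\ref{eq:reg}, the memory rows of $\partial z_T/\partial z_t$ are always $(I\;\;0)$. The remaining rows $X_{T,t}=\partial y_T/\partial z_t$ satisfy
\begin{equation}\label{eq:rows}
X_{t,t}=(0\;\;I),\qquad X_{T+1,t}=J_{\rm c}(y_T)X_{T,t}+\big(SD(m_T)\;\;0\big),
\end{equation}
and the last term has norm at most $\norm S$. Put
\[
r=\max\Big\{\frac{\norm S}{1-q},\ \max_{1\le t\le T\le N}\norm{X_{T,t}}\Big\}\ge1 .
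\]
Then $\norm{X_{T,t}}\le r$ for all $t\le T$, by induction on $T$. For $T\le N$ this is the choice of $r$. In the step from $T\ge N$ to $T+1$, eq.~\ref{eq:ball} covers every $t\le T$, and $\norm{X_{T+1,T+1}}=1$. Stacking the two blocks of rows gives
\[
1\le\norm{\pd{z_T}{z_t}}\le\sqrt{1+r^2}=:\rho_{\rm up}.
\]

\textit{Part (ii).} Write $V=(v_1,\dots,v_k)$, and define a matrix $\mathcal J$ by $(\mathcal JV)_{s+1}=J_{\rm c}(p_s)v_s$, with indices modulo $k$. The $k$-periodic solutions of eq.~\ref{eq:periodic} are the solutions of
\begin{equation}\label{eq:linear}
(I-\mathcal J)V=d_j\,(Se_j,\dots,Se_j).
\end{equation}
Since $\norm{\mathcal J}\le q<1$, there is exactly one.

Choose $N'\ge N$ such that $D(m_T)e_j=d_je_j$ for $T\ge N'$, and let $n=\max\{t,N'\}$. By eqs.~\ref{eq:tail} and~\ref{eq:rows}, the column $\partial y_T/\partial m_{j,t}$ of $X_{T,t}$ also obeys eq.~\ref{eq:periodic} from time $n$ on. Subtracting the periodic solution, we get
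\[
\norm{\pd{y_T}{m_{j,t}}-v_T}\le q^{T-n}\big(r+\norm V\big)\qquad(T\ge n).
\]
As $T-n\ge T-t-N'$, the right side tends to zero when $T-t\to\infty$, uniformly in $t$. Every residue of $T$ modulo $k$ occurs with $T-t$ arbitrarily large, which gives the formula for $\lambda_{ij}$.

\medskip
\textit{Part (iii).} If $d_j=0$, then $V=0$. Let $d_j=1$, and fix $k$, the patterns $D(p_1),\dots,D(p_k)$, and the indices $i,j,s$. By Cramer's rule in eq.~\ref{eq:linear},
\[
v_{i,s}=\frac{Q(A_{\rm c},W_{\rm c},S)}{\det(I-\mathcal J)},
\]
where $Q$ is a polynomial in the free weights that depends only on these discrete choices. At $A_{\rm c}=W_{\rm c}=0$ we have $\mathcal J=0$ and $Q=S_{ij}$. So $Q$ is not the zero polynomial, and its zero set has measure zero. There are countably many discrete choices. Outside the union of the corresponding zero sets, every $v_{i,s}$ is nonzero, and $\lambda_{ij}>0$ by part (ii).\hfill$\square$

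\begin{remark}
The constant $\sqrt{1+r^2}$ cannot be lowered in general. Take one unit of each kind, with $A_{\rm c}=q$, $S\ge1-q$, $m_1>0$ and $h_{\rm m}=0$. Then $N=1$ is admissible, $r=S/(1-q)$, and $\partial z_T/\partial z_t\to\left(\begin{smallmatrix}1&0\\r&0\end{smallmatrix}\right)$.
\end{remark}

\begin{corollary}\label{cor}
Theorems~\ref{thm1} and~\ref{thm2} remain true if, instead of each Jacobian on the cycle having norm less than $1$, their ordered product over one period has spectral radius less than $1$.
\end{corollary}

\begin{proof}
The $k$ cyclic shifts of this product have the same spectral radius, so their powers all tend to zero. The equality in eq.~\ref{eq:tail} still holds. Hence there is a multiple $\ell$ of $k$ such that, from time $N$ on, every product of $\ell$ consecutive factors $J(z_T)$ in eq.~\ref{eq:param}, or $J_{\rm c}(y_T)$ in eq.~\ref{eq:rows}, has norm at most $\frac12$. The coefficients of both recursions are bounded. So $\ell$ steps from any time $T\ge N$ form a map $x\mapsto J'x+b'$ with $\norm{J'}\le\frac12$ and $\norm{b'}\le c'$, for one constant $c'$.

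For Theorem~\ref{thm1}, choose $r\ge2c'$ to bound all $\norm{\partial z_T/\partial\theta}$ with $T<N+\ell$. For Theorem~\ref{thm2}(i), choose $r\ge2c'$ to bound all $\norm{X_{T,t}}$ with $T-t<N+\ell$. These take finitely many values, because $J$ does. Induction in steps of $\ell$, using eq.~\ref{eq:ball}, gives the bound $r$ at all times.

In part (ii), $I-\mathcal J$ is invertible, since a nonzero vector in its kernel would give the period product an eigenvalue $1$. The difference from the periodic solution is at least halved every $\ell$ steps and grows by a bounded factor in between, so it again tends to zero uniformly. Part (iii) is unchanged.
\end{proof}

\end{document}
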